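# Fourth-Root Minimax Regret for Hierarchical Inference with an Offload Queue, I.I.D. Tasks and Exogenous Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a Hierarchical Inference (HI) system with an offload queue, a device either accepts its local inference for a task or queues the task for a remote model. Drift-plus-penalty control with parameter $V$ turns this into a learning problem in which an offload costs the current queue length divided by $V$. The benchmark is the best fixed confidence threshold, charged along the learner's own queue path. Nomula, Parag, Ganesh and Champati obtained $O(T^{2/3})$ regret for this problem over $T$ slots. We show that the optimal exponent is $1/4$ for i.i.d. tasks, a fixed integer $V\geqslant2$, bounded arrivals, and any traffic that is independent of the tasks and of the device's random choices. A stationary periodic channel forces $\Omega(T^{1/4})$ regret on every policy, even with immediate and complete feedback. Our Lean-Q policy attains $\tilde O(T^{1/4})$ with selective, delayed feedback and a bounded queue, without a gap or monotonicity assumption. If the service may react to the queue, or if the tasks need not be identically distributed, the regret is $\Omega(\sqrt T)$. For a fixed non-constant i.i.d. service process independent of the arrivals, a variant of Lean-Q has $O(\log^3T)$ regret.**

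***Index Terms*—inference offloading, online learning, minimax regret, lower bounds, drift-plus-penalty.**

## I. Introduction

Hierarchical Inference (HI) pairs a small classifier on an end device with a large one on an edge server. The device classifies every task itself and uses the confidence of its answer to decide whether to consult the server. It finds out that its answer mismatches the server's only when it offloads the task.

Nomula, Parag, Ganesh and Champati [1] placed a queue between the device and the server, and sought a small mismatch error with a stable queue. Their drift-plus-penalty analysis leads to a regret minimization problem [1, Problem 2], in which an offload in slot $t$ has price $Q_{t-1}/V$. Their BOLD Hedge-Q policy has $O(T^{2/3})$ regret. Experience with online learning suggests that this could be lowered to $\sqrt T$ and no further, since a class of tasks whose mismatch probability nearly equals the price is hard to decide.

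Here, however, the price is generated by the learner. A fixed threshold treats a class of tasks in the same way at every price. The learner can offload a nearly tied class when the queue is one task shorter and keep it when the queue is one task longer. The resulting gain can pay for its mistakes at the tie. The regret therefore depends on how well the traffic can hold the queue at one length.

In this article we answer this question. The following heuristic explains the exponent. Let the tied class have probability $w$. Its decisions cost about $\sqrt{wT}$ in regret. Keeping its tasks local also disturbs the queue at rate $w$. Traffic that cannot see the queue can repair such disturbances by emptying and refilling it. With repairs at rate $r$, the queue is displaced for a fraction $r+w/r\geqslant2\sqrt w$ of the time, and the learner gains about $w^{3/2}T$. Cost and gain balance at $w=T^{-1/2}$, where both equal $T^{1/4}$.

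### A. Contributions

All results concern the regret of [1] with a known horizon. In this summary, the integer $V\geqslant2$ and the arrival bound $\lambda_m$ are fixed.

1) For i.i.d. tasks and exogenous traffic, we prove an $\Omega(T^{1/4})$ lower bound (Theorem 1). It uses two confidence values, one arrival per slot, and stationary service.
2) Under the same assumptions, we give a policy, Lean-Q, with $\tilde O(T^{1/4})$ regret (Theorem 3 and Corollary 1). The dependence on the number of thresholds is polylogarithmic, and the queue never exceeds $V+\lambda_m$.
3) We show that both assumptions matter. Service that reacts to the queue forces $\Omega(\sqrt T)$ regret, and so do independent tasks with time-varying laws (Theorem 2). Lean-Q matches the first of these bounds up to logarithms.
4) For i.i.d. tasks and exogenous i.i.d. service that is independent of the arrivals and has no atom larger than $1-\kappa$, a variant that knows $\kappa$ has $O(\kappa^{-1}\log^3T)$ regret. This covers the binomial service simulated in [1].

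Our bounds determine the exponent of $T$. They do not match in $V$, and we have not optimized the constants.

### B. Related Work

Without a queue, exponential-weights policies achieve $O(T^{2/3})$ regret for HI [2], [3]. Combinations of learning with virtual queues appear in [4], [5]. Chattopadhyay et al. [6] obtained $O(\log T)$ regret when accuracy is monotone in confidence, with a coefficient that grows as the mismatch probabilities approach the offloading cost. Our upper bounds are uniform over all task distributions.

The closest work is [1], which handles the feedback delay by the reduction of [9]. We know of no earlier lower bound for its problem, and of no improvement of its rate. Lykouris and Weng [7] and Saketos et al. [8] also study labels obtained through a congested server. The latter prove a worst-case rate of $\tilde\Theta(\sqrt{KT})$ for $K$ confidence levels. Their objective includes holding costs and their benchmark is the optimal queue-aware policy, so their lower bound does not apply here.

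Several of our tools are known. Neu and Zhivotovskiy [10] showed that a small advantage unavailable to the experts, in their case cheap abstention, gives fast rates without a margin condition. Price variation plays that role here, but the learner has to create it. Absorbing fluctuations into a negative term follows offset analyses such as [11]. Our fixed-price learner adapts successive elimination [12] with one-sided feedback [13]. The lower bounds use the two-point method [14]. The new ingredients are the hard traffic, the matching bound on how long the queue can stay at one length, and the transfer of gains between queue lengths.

*Notation:* We write $[n]\triangleq\{1,\dots,n\}$, $x^+\triangleq\max\{x,0\}$ and $x^-\triangleq(-x)^+$. The notation $\tilde O$ hides polylogarithmic factors in $T$, $V$, $\lambda_m$ and the number of thresholds.

## II. System Model

### A. Tasks, Traffic and Queue

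We use the model of [1] over a known horizon $T\geqslant2$. In slot $t$, the device decides on a set $\mathcal A_t$ of $a_t\leqslant\lambda_m$ tasks. Task $n$ has a confidence $Z_n$ and a mismatch error $\Phi_n\in\{0,1\}$. Confidences and thresholds lie in a set $\mathcal Z\subset[0,1]$ of finite size $K$. We take $0\in\mathcal Z$ and $Z_n>0$, so that threshold $0$ offloads nothing.

Except in Theorem 2(b), the pairs $(Z_n,\Phi_n)$ are i.i.d. with an arbitrary unknown law. The tasks of a slot are independent of their number and of the past.

Let $I_n$ indicate that task $n$ is offloaded, and let $O_t\triangleq\sum_{n\in\mathcal A_t}I_n$. If $C_t\in\mathbb Z_+$ tasks can be served in slot $t$, the queue evolves as
$$Q_t=(Q_{t-1}+O_t-C_t)^+,\qquad Q_0=0.$$
A causal policy may use the past, the current confidences, and private randomness. It observes $\Phi_n$ only after task $n$ has been offloaded and served.

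**Definition 1 (Traffic).** The traffic $(a_t,C_t)_{t\in[T]}$ is *exogenous* if it is independent of the tasks and of the policy's randomness. It may have any dependence across time. Traffic that may also depend on earlier tasks and decisions is *reactive*.

### B. Problem Formulation

Fix an integer $V\geqslant2$. Task $n\in\mathcal A_t$ has loss $I_nQ_{t-1}/V+(1-I_n)\Phi_n$. Threshold $\theta$ makes the decision $I_n^\theta\triangleq\mathbb 1_{\{Z_n\leqslant\theta\}}$.

**Definition 2 (Regret [1, Definition 12]).** The regret of a policy is $R_T\triangleq\mathbb E\max_{\theta\in\mathcal Z}R_T(\theta)$, where
$$R_T(\theta)\triangleq\sum_{t=1}^T\sum_{n\in\mathcal A_t}(I_n^\theta-I_n)\Big(\Phi_n-\frac{Q_{t-1}}V\Big)\tag{1}$$
and $Q$ is the queue generated by the policy.

**Problem 1.** *Find the growth in $T$ of the smallest regret that a causal policy can guarantee over all task laws and all exogenous traffic.*

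*Remark 1.* The comparator in (1) pays the learner's prices. This is the quantity that enters the drift-plus-penalty analysis, as Corollary 2 recalls. We make no claim about regret against comparators that adapt to the queue.

## III. Regret Lower Bounds

The bounds of this section hold even if the policy knows the traffic and sees every $\Phi_n$ immediately after deciding on task $n$. They also hold for the smaller quantity $\max_\theta\mathbb ER_T(\theta)$.

### A. A Two-Point Inequality

Let $v\triangleq\lfloor V/2\rfloor$ and $\bar p\triangleq v/V\in[\frac13,\frac12]$. We use two confidence values $z_1<z_2$. A *hard* task has confidence $z_1$ and $\Phi_n=1$. A *borderline* task has confidence $z_2$, and its mismatch probability is $\bar p+\epsilon$ under the law $P_+$ and $\bar p-\epsilon$ under $P_-$. Tasks are independent, and task $n$ is borderline with probability $w_n$. Let $R_T^\pm$ be the regrets under the two laws, and let $\nu\triangleq\sum_nw_n$.

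**Lemma 1.** *Suppose that tasks arrive at deterministic times, at most one per slot, and that the service follows the same rule under both laws. Suppose that the price $p_n=Q_{t-1}/V$ of every task is at most $\bar p$. If $\epsilon\leqslant\frac16$ and $36\nu\epsilon^2\leqslant1$, then every policy satisfies*
$$R_T^++R_T^-\geqslant\frac{\epsilon\nu}2+\mathbb E_-\Big[\frac X2-\Gamma\Big],$$
*where $X$ is the number of hard tasks kept local and $\Gamma$ is the sum of $\bar p-p_n$ over the offloaded borderline tasks.*

*Proof:* Under $P_+$, compare with threshold $z_2$. A kept hard task contributes $1-p_n\geqslant0$ to (1). A kept borderline task contributes $\bar p+\epsilon-p_n\geqslant\epsilon$ in conditional expectation.

Under $P_-$, compare with $z_1$. A kept hard task contributes at least $\frac12$. An offloaded borderline task contributes $\epsilon-(\bar p-p_n)$ in conditional expectation. Hence $R_T^++R_T^-$ is at least
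$$\epsilon\sum_nw_n\big(P_+\{I_n=0\mid Z_n=z_2\}+P_-\{I_n=1\mid Z_n=z_2\}\big)+\mathbb E_-\Big[\frac X2-\Gamma\Big].$$

Given $Z_n=z_2$, the decision $I_n$ is the same function of the earlier tasks and of independent randomness under both laws. The Kullback–Leibler divergence between the two laws of the earlier tasks is at most
$$\nu\,\frac{(2\epsilon)^2}{(\bar p+\epsilon)(1-\bar p-\epsilon)}\leqslant18\nu\epsilon^2\leqslant\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. The two conditional probabilities therefore sum to at least $\frac12$ for each $n$. ∎

### B. Exogenous Traffic

**Theorem 1.** *Let $T\geqslant10^4V^2$. There are stationary exogenous traffic with $a_t=1$ and $C_t\leqslant2$, and two i.i.d. task laws, such that every policy has $R_T\geqslant T^{1/4}/600$ under one of the two laws.*

*Proof:* Put $m\triangleq\lceil6T^{1/4}\rceil$, $w_n=w\triangleq1/m^2$ and $\epsilon\triangleq5/m$. Then $\nu=wT$, $\epsilon\leqslant\frac16$ and $36\nu\epsilon^2=900T/m^4\leqslant1$.

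The service repeats a cycle of $mv$ slots, made of

- a *ramp* of $v$ slots with $C_t=0$,
- a *plateau* of $(m-2)v$ slots with $C_t=1$, and
- a *flush* of $v$ slots with $C_t=2$.

The starting phase is uniform, so the service is stationary with mean $1$. The queue can grow only on a ramp, and a nonempty queue shrinks in every flush slot. Thus $Q_t\leqslant v$ under every policy, and each complete cycle starts with an empty queue. Lemma 1 applies.

The type of a task is independent of its price, so $\mathbb E_-\Gamma\leqslant w\,\mathbb E_-\sum_n(\bar p-p_n)$. Condition on the phase, and consider a complete cycle in which $X'$ tasks are kept local, $X''$ of them hard. On its plateau the queue is at least $v-X'$. The sum of $\bar p-p_n$ over the cycle is therefore at most
$$2v\bar p+\frac{mvX'}V\leqslant v+\frac{mX'}2.$$
Since $\mathbb E_-X'\leqslant wmv+\mathbb E_-X''$, this cycle contributes at most $\frac32wv+\mathbb E_-X''/(2m)$ to $\mathbb E_-\Gamma$.

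There are at most $T/(mv)$ complete cycles. There are at most two incomplete ones, and each contributes at most $wmv/2$. It follows that
$$\mathbb E_-\Gamma\leqslant\frac{3wT}{2m}+\frac vm+\frac{\mathbb E_-X}2,\qquad\text{so}\qquad R_T^++R_T^-\geqslant\frac{wT-v}m.$$
Finally, $m\leqslant6.1\,T^{1/4}$, $wT\geqslant\sqrt T/38$ and $v\leqslant\sqrt T/200$. The sum of the two regrets is thus at least $T^{1/4}/300$. ∎

### C. Dropping Either Assumption

**Theorem 2.** *Let $T\geqslant10^4V^2$ and $\lambda_m=1$. The worst-case regret of every policy is at least*

*(a) $\sqrt T/40$ for i.i.d. tasks and reactive traffic;*

*(b) $\sqrt{T/V}/40$ for deterministic traffic and independent tasks whose laws may vary with time.*

*Proof:* In both parts, apply Lemma 1 with $\epsilon=1/(6\sqrt\nu)$, so that $\epsilon\nu/2=\sqrt\nu/12$.

(a) An odd slot has one borderline task and no service. An even slot has no task and $C_t=\mathbb 1_{\{Q_{t-1}>v\}}$. After $v$ offloads, every task has price exactly $\bar p$. Hence $\Gamma\leqslant v/2\leqslant\sqrt T/400$. Since $\nu\geqslant T/2$, we get $R_T^++R_T^-\geqslant\sqrt T/20$.

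(b) Use the cycle of Theorem 1 with a plateau of one slot, starting at the beginning of a ramp. The plateau task is borderline and all others are hard. Then $\Gamma\leqslant X/V\leqslant X/2$ and $\nu\geqslant\lfloor T/(V+1)\rfloor\geqslant T/(2V)$. Hence $R_T^++R_T^-\geqslant\sqrt{T/V}/20$. ∎

## IV. Lean-Q

We call a slot with at least one arrival a *round*. We group consecutive rounds into *blocks* of $M$ rounds, where the integer $M\geqslant2$ is the only tuning parameter. Define
$$\Lambda\triangleq\lceil\ln(10\lambda_mVK^2T^2)\rceil,\qquad h\triangleq\frac{2^{-14}}{\lambda_mMV(1+\ln V)},$$
$$\eta\triangleq\frac h{3\Lambda},\qquad\beta\triangleq\frac{4\Lambda}\eta,\qquad\rho\triangleq\frac1{M^2}.$$
The offload probability of threshold $\theta$ and its expected gain at price $q$ are
$$F(\theta)\triangleq P\{Z_n\leqslant\theta\},\qquad g(\theta,q)\triangleq\mathbb E[I_n^\theta\Phi_n]-qF(\theta).$$
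We use one standard concentration inequality throughout.

**Lemma 2.** *Let $(\mathcal H_n)$ be a filtration, let $Y_n$ be $\mathcal H_{n+1}$-measurable with $|Y_n|\leqslant2$, and let $\alpha\in(0,\frac12]$. With probability at least $1-e^{-\Lambda}$, for all $N$,*
$$\sum_{n\leqslant N}Y_n\leqslant\sum_{n\leqslant N}\mathbb E[Y_n+\alpha Y_n^2\mid\mathcal H_n]+\frac\Lambda\alpha.$$

*Proof:* Since $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$, the process $\exp\big(\alpha\sum_{n\leqslant N}(Y_n-\mathbb E[Y_n+\alpha Y_n^2\mid\mathcal H_n])\big)$ is a supermartingale. Apply Ville's inequality. ∎

When $n$ indexes tasks, $\mathcal H_n$ contains all earlier tasks and everything up to the choice of the threshold for task $n$. The pair $(Z_n,\Phi_n)$ is independent of it.

### A. Threshold Learner for a Fixed Price

**Definition 3 (Valid state).** A *state* $(q,\Theta,e)$ consists of a price, a threshold, and an error $e\geqslant0$. It is *valid* if
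$$g(\theta,q)\leqslant g(\Theta,q)+h\,(F(\theta)-F(\Theta))^++e\qquad\text{for all }\theta\in\mathcal Z.\tag{2}$$

Algorithm 1 maintains such a state using only the tasks assigned to it. Its threshold never increases, so every task appearing in line 4 has been offloaded.

---
**Algorithm 1** Learner with price $q$

1: Initialize $\Theta=\max\mathcal Z$, $e=2$, $j=0$, $N_0=0$.

2: Offload an assigned task $n$ if and only if $Z_n\leqslant\Theta$.

3: At the start of each block, let $N$ be the number of tasks assigned so far. If $N\geqslant\max\{\lambda_mM,2N_j\}$, increase $j$ by one, set $N_j=N$ and $r_j=q+2j\eta$, and run lines 4 and 5.

4: For $\theta\leqslant\Theta$, compute $\tilde S(\theta)=\sum_nI_n^\theta(\tilde\Phi_n-r_j)$ over the assigned tasks. Here $\tilde\Phi_n=\Phi_n$ for a served task and $\tilde\Phi_n=1$ for a queued task.

5: Replace $\Theta$ by the largest $\theta\leqslant\Theta$ with $\tilde S(\theta)\geqslant\max_{\theta'\leqslant\Theta}\tilde S(\theta')-\beta$. Set $e=3\beta/N$.

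---

**Lemma 3.** *Let $0\leqslant q\leqslant2-h$. Suppose that tasks are assigned before they are inspected, and that the queue never exceeds $V+\lambda_m$.*

*(a) The sum of the current errors $e$ over all assigned tasks is at most $7\beta\Lambda$.*

*(b) With probability at least $1-TK^2e^{-\Lambda}$, every state of the learner is valid.*

*Proof:* Since $2^j\lambda_m\leqslant N_j\leqslant\lambda_mT$, there are at most $\log_2T\leqslant\min\{\Lambda,T\}$ updates. At most $2\lambda_mM$ tasks precede the first update, and at most $2N_j$ tasks are handled with the state set by update $j$. The errors thus sum to at most $4\lambda_mM+6\beta\Lambda\leqslant7\beta\Lambda$. This proves (a).

For (b), let $S$ be defined like $\tilde S$ but with the true mismatch errors. Apply Lemma 2 with $\alpha=\eta/4$ to $(I_n^\theta-I_n^{\theta'})(\Phi_n-r_j)$ on the assigned tasks, for every $j$ and every ordered pair $(\theta,\theta')$. With the stated probability, at every update,
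$$\big|S(\theta)-S(\theta')-N\big(g(\theta,r_j)-g(\theta',r_j)\big)\big|\leqslant\eta N|F(\theta)-F(\theta')|+\beta.\tag{3}$$
Moreover, $\tilde S-S$ is nondecreasing in $\theta$ and lies in $[0,V+\lambda_m]\subseteq[0,\beta]$. Let $\Theta_j$ be the threshold after update $j$.

Suppose that update $j$ discards $\theta$, that is, $\Theta_j<\theta\leqslant\Theta_{j-1}$. A maximizer $\hat\theta\leqslant\Theta_j$ of $\tilde S$ satisfies $S(\theta)-S(\hat\theta)\leqslant\tilde S(\theta)-\tilde S(\hat\theta)<-\beta$. By (3),
$$g(\theta,r_j+\eta)<g(\hat\theta,r_j+\eta).$$
Since $\hat\theta<\theta$, this inequality persists at all higher prices. So $\theta$ does not maximize $g(\cdot,r)$ for any $r\geqslant r_j+\eta$.

Now fix $j\geqslant1$, and put $r\triangleq r_j-\eta$ and $\Delta(\theta)\triangleq F(\theta)-F(\Theta_j)$. For $\theta\leqslant\Theta_{j-1}$, we have $S(\theta)-S(\Theta_j)\leqslant2\beta$. By (3), $g(\theta,r_j)-g(\Theta_j,r_j)\leqslant\eta|\Delta(\theta)|+e$, and hence
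$$g(\theta,r)-g(\Theta_j,r)\leqslant2\eta\,\Delta(\theta)^++e.\tag{4}$$
Since $r\geqslant r_i+\eta$ for every $i<j$, the previous paragraph shows that a maximizer $\theta^*$ of $g(\cdot,r)$ satisfies $\theta^*\leqslant\Theta_{j-1}$. For $\theta>\Theta_{j-1}$, we have $g(\theta,r)\leqslant g(\theta^*,r)$ and $\Delta(\theta^*)\leqslant\Delta(\theta)$. Thus (4) holds for all $\theta$.

Lowering the price from $r$ to $q$ adds $(2j-1)\eta\Delta(\theta)$ to the left side of (4). As $(2j+1)\eta\leqslant h$, we obtain (2). The initial state is valid because $q\leqslant2$. ∎

### B. Lean-Q Policy for the Offload Queue

The *level* of a round $t$, and of its tasks, is $\min\{Q_{t-1},V+1\}$. For each level $k\in[V]$ and sign $\sigma\in\{+1,-1\}$, Lean-Q runs a learner $(k,\sigma)$ with price $k/V-4\sigma h$. The learner with $\sigma=+1$ leans toward offloading, and the other leans toward the local inference.

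The policy prefers to lean toward offloading at level $k$ if the queue has more often been below $k$ than above it, because the gains made at lower prices pay for this bias. It also uses the opposite learner occasionally, so that the queue cannot stay at one level.

The *band* of level $k$ is the set of confidences on which its two current thresholds disagree. Let $w$ be the probability of the band, and let $\hat w$ be its empirical frequency among the first $2\Lambda M^2$ tasks. These tasks arrive within the first $2\Lambda M$ blocks, which we call the *warm-up*.

---
**Algorithm 2** Lean-Q policy

1: At the start of each block, let every learner perform its update. Then run lines 2 and 3 for every $k\in[V]$.

2: Let $U_k^<$ and $U_k^>$ count the earlier rounds with level below and above $k$. The *preferred* sign is $+1$ if $U_k^<\geqslant U_k^>$, and $-1$ otherwise.

3: If the warm-up is over and $\hat w>2\rho$, call the level *wide* and set $f_k=\rho/\hat w$. Otherwise call it *narrow* and set $f_k=\frac12$.

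4: Within the block, offload every task of level $0$ and no task of level $V+1$.

5: Assign each task of level $k\in[V]$, independently, to the preferred learner of that level with probability $1-f_k$, and to the other one with probability $f_k$.

---

*Remark 2.* The queue can grow only when $Q_{t-1}\leqslant V$. Hence $Q_t\leqslant V+\lambda_m$ for all $t$, and Lemma 3 applies to all $2V$ learners.

**Definition 4.** *Lean-Q without probing* replaces line 3 by declaring every level wide and setting $f_k=0$.

## V. Performance Analysis

### A. Dispersion of the Queue

Apply Lemma 2 with $\alpha=\frac12$ to $\pm\mathbb 1_{\{\theta<Z_n\leqslant\theta'\}}$. With probability at least $1-K^2e^{-\Lambda}$, every possible band satisfies $|\hat w-w|\leqslant w/2+\rho$. Call this event $\mathcal E$. It is determined by the end of the warm-up. On $\mathcal E$, after the warm-up,
$$w\leqslant6\rho\ \text{ at narrow levels},\qquad\frac\rho3\leqslant f_kw\leqslant3\rho\ \text{ at wide levels}.\tag{5}$$

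Let $W_k$ count the earlier blocks in which level $k$ was wide. The next lemma is the counterpart of the construction in Theorem 1. It is the only step of the regret analysis that uses exogenous traffic.

**Lemma 4.** *Let the traffic be exogenous. On $\mathcal E$, except with probability $Ve^{-\Lambda}$, for every $k\in[V]$ and at the start of every block,*
$$W_k\leqslant48\,(U_k^<+U_k^>+2\Lambda M).\tag{6}$$

*Proof:* Condition on the traffic. Consider a complete block in which $k$ is wide, and condition on a history up to its start for which $\mathcal E$ holds. Let $D$ be the number of its rounds whose level is not $k$. We claim that $\mathbb ED\geqslant\frac1{24}$.

Number the rounds of the block $1,\dots,M$. Let round $i$ have $a_i$ arrivals and $O_i$ offloads. For $i<M$, let $c_i$ be the total service in round $i$ and in the empty slots that follow it. A queue of length $Q$ at round $i$ has length $(Q+O_i-c_i)^+$ at round $i+1$. Since $k\geqslant1$, the level stays at $k$ only if $O_i=c_i$.

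In every round of level $k$, the variable $O_i$ is binomial with parameters $a_i$ and $u$, where $u$ is fixed throughout the block. Both learners are used with probability at least $f_k$, so (5) gives $\min\{u,1-u\}\geqslant f_kw\geqslant\rho/3$. Call round $i<M$ *regular* if either $u\geqslant\frac12$ and $c_i=a_i$, or $u<\frac12$ and $c_i=0$.

*Case 1: some round $i<M$ is not regular.* Let $b_l$ be the binomial probabilities of $O_i$ at level $k$. For $0<l<a_i$,
$$b_{l-1}b_{l+1}=\frac l{l+1}\cdot\frac{a_i-l}{a_i-l+1}\,b_l^2\geqslant\frac{b_l^2}4.$$
So $b_{l-1}+b_{l+1}\geqslant b_l$, and therefore $b_l\leqslant\frac12$. Also, $b_0\leqslant\frac12$ if $u\geqslant\frac12$, and $b_{a_i}\leqslant\frac12$ if $u<\frac12$. Thus, if round $i$ has level $k$, round $i+1$ has another level with probability at least $\frac12$. Hence $\mathbb ED\geqslant\frac12$.

*Case 2: all rounds $i<M$ are regular.* If the first round is not at level $k$, then $D\geqslant1$. Otherwise, note that the queue is monotone over the block, so it cannot return to $k$ after leaving. Each round at level $k$ leaves it with probability at least $\rho/3$. Therefore
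$$\mathbb ED\geqslant\sum_{i=1}^{M-1}\big(1-(1-\rho/3)^i\big)\geqslant\sum_{i=1}^{M-1}\frac{i\rho}6\geqslant\frac1{24}.$$

This proves the claim. Now apply Lemma 2 over complete blocks with $\alpha=\frac12$. Take $Y=-D/M$ if $k$ is wide in the block and $\mathcal E$ holds, and $Y=0$ otherwise. Since $Y^2\leqslant|Y|$, on $\mathcal E$ we get
$$\frac{U_k^<+U_k^>}M\geqslant\frac{W_k}{48M}-2\Lambda.$$
A union bound over $k$ gives (6). ∎

**Lemma 5.** *Let the traffic be exogenous, with i.i.d. service independent of the arrivals and $\max_cP\{C_1=c\}\leqslant1-\kappa$. Under Lean-Q without probing and with $M=1+\lceil1/\kappa\rceil$, (6) holds for all levels and blocks with probability at least $1-Ve^{-\Lambda}$.*

*Proof:* Condition on the arrivals only. Given the past and $O_i$, the variable $c_i$ is a sum of one or more fresh service variables. It equals $O_i$ with probability at most $1-\kappa$. Hence $P\{D=0\}\leqslant(1-\kappa)^{M-1}\leqslant1/e$, and $\mathbb ED\geqslant\frac1{24}$. The last step of the previous proof applies. ∎

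### B. Regret for Lean-Q

Let $k_n$ be the level of task $n$, and let $p_n\triangleq k_n/V$. Let $(q_n,\Theta_n,e_n)$ be the state of the learner that handles it. At levels $0$ and $V+1$, we use the states $(0,\max\mathcal Z,0)$ and $(1+1/V,0,0)$, which are always valid. In all cases, $|q_n-p_n|\leqslant4h$.

Fix a comparator $\theta$ and put $Y_n\triangleq(I_n^\theta-I_n)(\Phi_n-p_n)$. Then $|Y_n|\leqslant2$. Since $I_n=0$ whenever the true price exceeds $p_n$, we have $R_T(\theta)\leqslant\sum_nY_n$. By Lemma 2 with $\alpha=h/4$, with probability at least $1-e^{-\Lambda}$,
$$R_T(\theta)\leqslant\sum_n\psi_n+\frac{4\Lambda}h,\qquad\psi_n\triangleq\mathbb E\Big[Y_n+\frac h4Y_n^2\Bigm|\mathcal H_n\Big].\tag{7}$$

**Definition 5 (Surplus).** For a state $(q,\Theta,e)$, define
$$x\triangleq F(\Theta)-F(\theta),\qquad s\triangleq g(\Theta,q)-g(\theta,q)+hx^-+e.$$
We call $s$ the *surplus* of the state. It is nonnegative if the state is valid.

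Disagreement with the comparator at one price produces a surplus at other prices.

**Lemma 6.** *Any two valid states $(q,\Theta,e)$ and $(q',\Theta',e')$ satisfy $(q-q')x-h|x|\leqslant s'+e$.*

*Proof:* Apply (2) for the second state to the threshold $\Theta$. Since $(x-x')^+\leqslant x^++(x')^-$, we get
$$g(\Theta,q')-g(\theta,q')\leqslant s'+hx^+.$$
The left side equals $s-hx^--e+(q-q')x$, and $s\geqslant0$. ∎

For a task with $k_n\in[V]$, let $\sigma_n$ be the sign of its learner and let $y_n\triangleq(\sigma_nx_n)^+\leqslant1$. Let $\bar e_n$ be the current error of the other learner of that level, and let $w_n$ be the probability of the current band.

**Lemma 7.** *Suppose that all states are valid. If $k_n\in\{0,V+1\}$, then $\psi_n\leqslant-s_n/7$. If $k_n\in[V]$, then*
$$\psi_n\leqslant-s_n+e_n+6hy_n,\tag{8}$$
$$6hy_n\leqslant\tfrac67s_n+\bar e_n+6hw_n,\tag{9}$$
*and every task $n'$ with $d\triangleq\sigma_n(k_n-k_{n'})\geqslant1$ satisfies*
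$$6hy_n\leqslant\frac{12hV}d\,s_{n'}+e_n.\tag{10}$$

*Proof:* Since $\mathbb E[Y_n^2\mid\mathcal H_n]\leqslant4|x_n|$,
$$\psi_n\leqslant g(\theta,p_n)-g(\Theta_n,p_n)+h|x_n|\leqslant-s_n+e_n+2h|x_n|+(p_n-q_n)x_n.$$
For $k_n\in[V]$, we have $p_n-q_n=4\sigma_nh$, which gives (8).

At level $V+1$, we have $q_n=p_n$, $e_n=0$ and $s_n\geqslant F(\theta)/V=|x_n|/V$. Thus $\psi_n\leqslant-(1-2hV)s_n$. At level $0$, the variable $Y_n$ takes values in $\{-1,0\}$ and has conditional mean $-s_n$. Thus $\psi_n=-(1-h/4)s_n$.

For (9), let $\bar x$ belong to the other learner of the level, whose price is $q_n+8\sigma_nh$. Lemma 6, with that learner's state in the first place, gives $7h(\sigma_n\bar x)^+\leqslant s_n+\bar e_n$. Since $|x_n-\bar x|=w_n$, we have $y_n\leqslant(\sigma_n\bar x)^++w_n$, and (9) follows.

For (10), we may assume $y_n>0$. We have $\sigma_n(q_n-q_{n'})\geqslant d/V-8h$, so Lemma 6 gives $(d/V-9h)y_n\leqslant s_{n'}+e_n$. The claim follows from $18hV\leqslant1$. ∎

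**Theorem 3.** *Let the tasks be i.i.d., and let $G\triangleq2^{23}\lambda_mV^2(1+\ln V)\Lambda^3$.*

*(a) For exogenous traffic, Lean-Q has $R_T\leqslant GM+T/(VM^3)$.*

*(b) For reactive traffic, Lean-Q has $R_T\leqslant GM+T/(VM)$.*

*(c) In the setting of Lemma 5, Lean-Q without probing has $R_T\leqslant3G/\kappa$.*

*Proof:* (a) Consider the event on which all states are valid, $\mathcal E$ and (6) hold, and (7) holds for every $\theta$. It fails with probability at most
$$(2VTK^2+K^2+V+K)e^{-\Lambda}\leqslant\frac1{2\lambda_mT}.$$
Since $R_T(\theta)\leqslant2\lambda_mT$, failure contributes at most $1$ to the regret. We work on this event and fix $\theta$.

Call a task with $k_n\in[V]$ *leaning* if its level is wide and it is assigned to the preferred learner. Call it *neutral* otherwise. Using (8) for all these tasks and (9) for the neutral ones, we obtain
$$\sum_n\psi_n\leqslant-\frac17\sum_ns_n+\sum_ne_n+\sum_{\text{neutral}}(\bar e_n+6hw_n)+\sum_{\text{leaning}}6hy_n.\tag{11}$$

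*Leaning tasks.* Fix $(k,\sigma)$, and consider the last block with a leaning task of this level and sign. At its start, let $U=U_k^<$ if $\sigma=+1$ and $U=U_k^>$ otherwise. Since $\sigma$ is preferred, $U_k^<+U_k^>\leqslant2U$. By (6), the number of leaning tasks with this level and sign is at most
$$\lambda_mM(W_k+1)\leqslant96\lambda_mMU+97\lambda_m\Lambda M^2.$$
Choose one task $n'$ from each of the $U$ rounds just counted. Charge the leaning tasks to the chosen tasks, at most $96\lambda_mM$ to each, leaving at most $97\lambda_m\Lambda M^2$ uncharged. Inequality (10) applies to every charged pair.

Do this for every $(k,\sigma)$. A given task $n'$ receives charges from at most one sign at each level $k\ne k_{n'}$. The total coefficient of $s_{n'}$ is therefore at most
$$96\lambda_mM\cdot12hV\sum_{k\in[V]\setminus\{k_{n'}\}}\frac1{|k-k_{n'}|}\leqslant2304\,h\lambda_mMV(1+\ln V)\leqslant\frac17.$$
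These terms are cancelled by the first term of (11). The uncharged tasks contribute at most $6h\cdot2V\cdot97\lambda_m\Lambda M^2\leqslant\Lambda M$. By (7),
$$\max_\theta R_T(\theta)\leqslant2\sum_ne_n+\sum_{\text{neutral}}(\bar e_n+6hw_n)+\Lambda M+\frac{4\Lambda}h,\tag{12}$$
where we used that the right side does not depend on $\theta$.

*Neutral tasks.* Condition on the history just before task $n$ is assigned. At a narrow level, the two learners are equally likely, so $\bar e_n$ and $e_n$ have the same mean. At a wide level, the task is neutral with probability $f_k\leqslant1-f_k$, and then $\bar e_n$ is the error of the preferred learner. In both cases, the mean of $\bar e_n\mathbb 1_{\{n\text{ neutral}\}}$ is at most that of $e_n$. Hence
$$\mathbb E\sum_{\text{neutral}}\bar e_n\leqslant\mathbb E\sum_ne_n.$$

The warm-up has at most $2\lambda_m\Lambda M^2$ tasks. For each later task, on $\mathcal E$, the conditional mean of $w_n\mathbb 1_{\{n\text{ neutral}\}}$ is at most $6\rho$ by (5). Thus
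$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{\text{neutral}}6hw_n\Big]\leqslant6h\,(2\lambda_m\Lambda M^2+6\rho\lambda_mT)\leqslant\Lambda M+\frac T{VM^3}.$$

By Lemma 3(a), $\sum_ne_n\leqslant14V\beta\Lambda=168V\Lambda^3/h$ on every sample path. Taking expectations in (12) gives
$$R_T\leqslant\frac{504V\Lambda^3+4\Lambda}h+2\Lambda M+1+\frac T{VM^3}\leqslant\frac{512V\Lambda^3}h+\frac T{VM^3}.$$
The first term on the right equals $GM$.

(b) Lemma 3 and (7) also hold for reactive traffic. Lemma 7 gives $\psi_n\leqslant e_n+6h$ for every task, and $6h\lambda_mT\leqslant T/(VM)$. The remaining terms are bounded as in (a).

(c) Repeat the proof of (a) with Lemma 5 in place of Lemma 4. There are no neutral tasks, so $\mathcal E$ is not needed and the term $T/(VM^3)$ does not arise. Hence $R_T\leqslant GM\leqslant3G/\kappa$. ∎

**Corollary 1.** *For i.i.d. tasks and exogenous traffic, Lean-Q with $M=1+\lceil(T/(GV))^{1/4}\rceil$ has*
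$$R_T\leqslant2G+2G^{3/4}(T/V)^{1/4}=\tilde O\big(\lambda_mV^2+\lambda_m^{3/4}V^{5/4}T^{1/4}\big).$$
*For i.i.d. tasks and fixed $V\geqslant2$, $\lambda_m\geqslant1$ and $K\geqslant3$, the minimax regret is therefore $\tilde\Theta(T^{1/4})$ over exogenous traffic. It is $\tilde\Theta(\sqrt T)$ over reactive traffic.*

*Proof:* Substitute $M$ into Theorem 3(a) and compare with Theorem 1. For reactive traffic, take $M=1+\lceil(T/(GV))^{1/2}\rceil$ in Theorem 3(b) and compare with Theorem 2(a). ∎

### C. Performance Bounds of Lean-Q

For completeness, we apply the drift-plus-penalty argument of [1], [15] with the new regret bound. Let $E_t\triangleq\sum_{n\in\mathcal A_t}(1-I_n)\Phi_n$. Define $E_t^\theta$ and $O_t^\theta$ in the same way as $E_t$ and $O_t$, using the decisions $I_n^\theta$.

**Corollary 2.** *Let the tasks be i.i.d. Let the traffic be exogenous and i.i.d. over time, with $\mathbb Ea_t=\lambda$, $\mathbb EC_t=\mu$ and $C_t\leqslant\mu_m$. For fixed $V$ and $\lambda_m$, Lean-Q tuned as in Corollary 1 keeps $Q_t\leqslant V+\lambda_m$. For every threshold $\theta$ with $\lambda F(\theta)\leqslant\mu$, it satisfies*
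$$\frac1T\sum_{t=1}^T\mathbb E[E_t-E_t^\theta]\leqslant\frac{\lambda_m^2+\mu_m^2}{2V}+\tilde O(T^{-3/4}).$$

*Proof:* Let $B\triangleq\frac12(\lambda_m^2+\mu_m^2)$. Summing $\frac12(Q_t^2-Q_{t-1}^2)\leqslant B+Q_{t-1}(O_t-C_t)$ gives $\sum_tQ_{t-1}(C_t-O_t)\leqslant BT$. By (1),
$$\sum_t(E_t-E_t^\theta)\leqslant R_T(\theta)+\frac{BT}V+\frac1V\sum_tQ_{t-1}(O_t^\theta-C_t).$$
The variable $O_t^\theta-C_t$ has nonpositive mean and is independent of $Q_{t-1}$. Take expectations and apply Corollary 1. The queue bound is Remark 2. ∎

*Remark 3.* The regret bound of [1] gives $O(T^{-1/3})$ in place of $\tilde O(T^{-3/4})$. The queue bound and the $O(1/V)$ term are unchanged.

## VI. Conclusion

We determined how far the $T^{2/3}$ regret of [1] can be improved in the horizon. For fixed $V$ and $\lambda_m$, i.i.d. tasks and exogenous traffic, the optimal exponent is $1/4$. It lies below $1/2$ because the learner moves its own price, and traffic that cannot see the queue has limited power to hold that price at a tie. Feedback is not what limits the exponent: the lower bound allows immediate and complete feedback, while the upper bound uses only the labels returned by the queue.

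Two questions remain open. The first is the dependence on $V$, since the lower bound has no factor of $V$ and the leading term of the upper bound has $V^{5/4}$. The second is the minimax rate over all i.i.d. service laws when $\kappa$ may shrink with $T$.
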